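# Optimality of the Contexture: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The central theorem of Zhai's contexture theory says that the top-$d$ singular functions of a context minimize the worst-case error of a linear probe over all compatible tasks, and it gives the minimum in closed form. This note proves the theorem in a few lines. To defeat an encoder, we take a function that it misses, shrink that function, and restore the norm with the first singular function. The argument covers every value of the minimum, whereas the original one requires the minimum to be at most $1/2$.

The published statement also contains two side claims, one on uniqueness and one on tasks of a prescribed compatibility. Neither holds in the stated generality. We give counterexamples and use the same construction to prove corrected versions, including a description of all optimal encoders.

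## 1 Introduction to the Optimality Theorem

An encoder is usually trained before anyone knows which task it will serve, so a guarantee for it has to cover a whole class of tasks. In the contexture theory [1, 2], this class is determined by the joint law of the input $X$ and a context variable $A$, such as a label or a masked copy of $X$. The main theorem of the theory [1, Theorem 3.4] answers the following question:

> *With only $d$ features, how well can a linear probe fit every task that is compatible with the context?*

**Takeaways.**

- The optimality of the top singular functions and the formula for their error follow from one dimension count and one choice of test function (Section 2).
- Other encoders can be equally good. A single inequality describes all of them (Section 3).
- The hard task can be placed exactly on the compatibility threshold, except in some spaces of small dimension (Section 4).

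No lemma from [1] is used.

### 1.1 Contexts and Compatibility: Definitions

A **context** is a joint law of $(X,A)$. Its expectation operator is $Tg=\mathbb E[g(A)\mid X]$, with adjoint $T^*f=\mathbb E[f(X)\mid A]$. Write $\tilde f=f-\mathbb E f$. Let $H$ be the space of mean-zero functions in $L^2(P_{\mathcal X})$, and let $N=\dim H\le\infty$.

As in [1], $TT^*$ is assumed to be Hilbert–Schmidt. The spectral theorem gives an orthonormal basis $\mu_1,\mu_2,\dots$ of $H$ with
$$TT^*\mu_i=s_i^2\mu_i,\qquad s_1\ge s_2\ge\cdots\ge0 .$$
Fix $1\le d<N$.

**Definition 1.1.** An **encoder** is a tuple $\Phi=[\phi_1,\dots,\phi_d]$ of functions in $L^2(P_{\mathcal X})$. Put $V=\operatorname{span}\{\tilde\phi_1,\dots,\tilde\phi_d\}$. The encoder **learns the contexture** if $V=\operatorname{span}\{\mu_1,\dots,\mu_d\}$ for some choice of the basis above.

We center the features because the probe has a bias term. Every encoder that learns the contexture in the sense of [1] also does so in this sense.

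**Definition 1.2.** The **compatibility** of a non-constant task $f$ is
$$\rho(f)=\sup_{g\ne0}\frac{\langle\tilde f,Tg\rangle}{\|\tilde f\|\,\|g\|},$$
and $\mathcal F_\epsilon=\{f:\rho(f)\ge1-\epsilon\}$. The **error** on a task and the **worst-case error** are
$$\operatorname{err}(\Phi,f)=\min_{w\in\mathbb R^d,\ b\in\mathbb R}\|w^\top\Phi+b-f\|^2,\qquad 
\operatorname{err}(\Phi;\mathcal F_\epsilon)=\sup_{f\in\mathcal F_\epsilon,\ \|f\|=1}\operatorname{err}(\Phi,f).$$

### 1.2 The Published Statement

Suppose $1-\epsilon\le s_1$, and set
$$\delta=\frac{s_1^2-(1-\epsilon)^2}{s_1^2-s_{d+1}^2}.$$
Theorem 3.4 of [1] makes three assertions.

- **(a)** The least worst-case error is $\delta$, and every encoder that learns the contexture attains it.
- **(b)** No other encoder attains it.
- **(c)** Every encoder has error at least $\delta$ on some task with $\rho(f)=1-\epsilon$.

The worst-case error never exceeds $1$, so the formula is meaningful in the range
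$$s_{d+1}\le1-\epsilon\le s_1,\qquad s_{d+1}<s_1, \tag{1}$$
where $0\le\delta\le1$. We prove (a) on this entire range, and Remark 2.2 settles the remaining parameters. Assertion (b) is false in general, and Corollary 3.3 says exactly when it holds. For unit-norm tasks, assertion (c) holds if $N>2d$ or $\delta\le1/2$, and it can fail otherwise.

### 1.3 Prior Work

The theorem is due to Zhai and coauthors [1, 2]. The proof in [1, Appendix B.2] places $\mu_1$ in a plane spanned by two auxiliary functions, rotates them to obtain a third, and then minimizes the error of a test function over the unknown angle of rotation. This yields the lower bound $\min\{\delta,1-\delta\}$, which gives (a) only for $\delta\le1/2$. An earlier version of the result, for data augmentation, has the corresponding restriction as a hypothesis [3, Section 4]. We know of no later simplification. The proof below needs no rotation, no optimization and no case distinction.

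Johnson, El Hanchi and Maddison [4, Theorem 4.1] proved that the top eigenfunctions are minimax optimal for a related class of tasks with no norm constraint. That is a width problem of the kind solved by Kolmogorov [5]. Our first step, choosing a combination of the top $d+1$ eigenfunctions orthogonal to the encoder, is the classical one from that theory and from the Courant–Fischer theorem. It is also the first step in [1], and our upper bound is the same calculation as in [1]. What we change is the way this function is turned into a compatible task of norm one.

Optimal subspaces for ellipsoids have long been known to be non-unique (Karlovitz [6]). Floater, Manni, Sande and Speleers [7] characterize them by a semidefiniteness condition and give examples by tilting a singular vector. Section 3 carries both ideas over to compatible tasks. Our examples use the masked hypercube, a model taken from [8] and [1, Section 5.1].

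## 2 The Short Proof: Shrink, Then Restore the Norm

Assume (1). For $f=\sum_iu_i\mu_i\in H$, define the **deficit** $D$ and the **residual** $R$ by
$$D(f)=\sum_i\gamma_iu_i^2,\quad\text{where }\ \gamma_i=\frac{s_1^2-s_i^2}{s_1^2-s_{d+1}^2},\qquad\qquad R(f)=\operatorname{dist}(f,V)^2 .$$
The weights $\gamma_i$ are non-decreasing, with $\gamma_1=0$ and $\gamma_{d+1}=1$.

For a unit $f\in H$, Cauchy–Schwarz gives $\rho(f)^2=\|T^*f\|^2=\sum_is_i^2u_i^2$. Hence $\rho(f)\ge1-\epsilon$ is equivalent to $D(f)\le\delta$, and $\rho(f)=1-\epsilon$ is equivalent to $D(f)=\delta$.

For any task, $\operatorname{err}(\Phi,f)=R(\tilde f)$. Replacing a unit task $f$ by $\tilde f/\|\tilde f\|$ therefore preserves its compatibility and does not decrease its error. So
$$\operatorname{err}(\Phi;\mathcal F_\epsilon)=\sup\{R(f): f\in H,\ \|f\|=1,\ D(f)\le\delta\}. \tag{2}$$

**Theorem 2.1.** *Under (1), every encoder satisfies $\operatorname{err}(\Phi;\mathcal F_\epsilon)\ge\delta$. Equality holds if $\Phi$ learns the contexture.*

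**Proof.** Since $\dim V\le d$, there is a unit $h\in\operatorname{span}\{\mu_1,\dots,\mu_{d+1}\}$ orthogonal to $V$. It satisfies $D(h)\le1$, and we choose its sign so that $\langle h,\mu_1\rangle\ge0$. Since $\|\sqrt\delta\,h\|\le1$, there is a $t\ge0$ for which
$$f=\sqrt\delta\,h+t\mu_1$$
has norm one. Using $\gamma_1=0$ and $h\perp V$, we get
$$D(f)=\delta D(h)\le\delta,\qquad R(f)\ge\langle f,h\rangle^2\ge\delta .$$
By (2), this proves the lower bound.

If $V=\operatorname{span}\{\mu_1,\dots,\mu_d\}$, then $R(f)=\sum_{i>d}u_i^2\le D(f)$ for all $f\in H$, so the supremum in (2) is at most $\delta$. ∎

This completes the proof of (a). The later sections concern only the two side claims.

**Remark 2.2.** If $1-\epsilon\le s_1$ but (1) fails, then $1-\epsilon\le s_{d+1}$. In that case the function $h$ is itself compatible, because $\rho(h)\ge s_{d+1}$. Every encoder then has worst-case error $1$, so learning the contexture is still optimal.

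## 3 Equality Cases: Which Encoders Are Optimal?

The upper bound used only the inequality $R\le D$. This inequality is also necessary for optimality.

**Theorem 3.1** (Proof in Appendix A.1). *Assume (1) and $0<\delta<1$. An encoder is optimal if and only if $R(f)\le D(f)$ for all $f\in H$.*

In particular, the set of optimal encoders is the same for all $\epsilon$ in this range. Each optimal encoder satisfies $\operatorname{dist}(\mu_i,V)^2\le\gamma_i$. It thus recovers $\mu_1$ exactly, and nearly recovers each $\mu_i$ with small $\gamma_i$.

The two endpoints are immediate from (2). At $\delta=0$, an encoder is optimal exactly when $V$ contains every $\mu_i$ with $s_i=s_1$. At $\delta=1$, all encoders are optimal.

**Example 3.2 (Masking refutes (b)).** Let $X$ be uniform on $\{-1,1\}^3$. Form $A$ by independently keeping bit $j$ with probability $p_j$ and otherwise replacing it by $0$. For a monomial $x_S=\prod_{j\in S}x_j$, we have $T^*x_S=a_S$ and $Ta_S=(\prod_{j\in S}p_j)\,x_S$.

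Take $p=(\frac12,\frac13,\frac14)$. The singular functions, in order, are
$$x_1,\quad x_2,\quad x_3,\quad x_1x_2,\quad x_1x_3,\quad x_2x_3,\quad x_1x_2x_3,$$
with distinct values $s_i^2=\frac12,\frac13,\frac14,\frac16,\frac18,\frac1{12},\frac1{24}$. For $d=2$, the first four weights are $0,\frac23,1,\frac43$.

The encoder $\Phi=[x_1,\ 2x_2+x_1x_2]$ does not learn the contexture. Its residual is
$$R(f)=\tfrac15(u_2-2u_4)^2+u_3^2+\sum_{i\ge5}u_i^2 .$$
By Cauchy–Schwarz, $(u_2-2u_4)^2\le\frac92\left(\frac23u_2^2+\frac43u_4^2\right)$. Hence $R\le D$, and $\Phi$ is optimal for every $\epsilon$ satisfying (1).

The argument for (b) in [1] passes from $\mu_{d+1}\perp V$ to $V=\operatorname{span}\{\mu_1,\dots,\mu_d\}$. This encoder has the first property and lacks the second.

**Corollary 3.3** (Proof in Appendix A.2). *Assume (1) and $0<\delta<1$. Assertion (b) holds if and only if at least one of the following is true:*

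1. *$s_1=s_d$;*
2. *$s_d>s_{d+1}$, and $s_i=s_{d+1}$ for all $i>d$.*

## 4 Hard Tasks at a Prescribed Compatibility

The task built in Theorem 2.1 may have compatibility above $1-\epsilon$. A variant of the construction reaches this value exactly.

**Theorem 4.1** (Proof in Appendix A.3). *Assume (1). For every encoder there is a unit $f\in H$ with $\rho(f)=1-\epsilon$ and*
$$\operatorname{err}(\Phi,f)\ge\begin{cases}\delta&\text{if }N>2d,\\ \min\{\delta,1-\delta\}&\text{if }N\le2d.\end{cases}$$

Thus (c) holds whenever $N>2d$, which includes every infinite-dimensional $H$, and whenever $\delta\le1/2$. The statement in [1] does not explicitly normalize $f$. If any norm is allowed, rescaling the task from Theorem 4.1 gives (c) for all $N$ and all $\delta<1$. For unit tasks, the second bound cannot be improved in general.

**Example 4.2.** Mask two bits with $p_1=p_2=\frac12$, and take $d=2$. The singular functions are $x_1,x_2,x_1x_2$, with weights $0,0,1$. For $\Phi=[x_1,x_1x_2]$, every unit $f\in H$ with $D(f)=u_3^2=\delta$ has $R(f)=u_2^2\le1-\delta$. This is less than $\delta$ when $\delta>1/2$.

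## 5 Conclusion

The three assertions of the optimality theorem now stand as follows.

1. Learning the contexture is always optimal. The minimum error is $\delta$ in the range (1), and it is $1$ when $1-\epsilon\le s_{d+1}$.
2. For $0<\delta<1$, the optimal encoders are exactly those with $R\le D$. They all learn the contexture only for the spectra listed in Corollary 3.3.
3. A unit task with error at least $\delta$ exists exactly at the threshold whenever $N>2d$ or $\delta\le1/2$.

**Randomized encoders.** The theorem concerns fixed functions $\phi_i$. The definitions in [1] also allow a random encoder, whose error on each task is averaged. The upper bound extends to that setting, but the lower bound does not. In Example 3.2, a fair coin toss between $[x_1,x_2]$ and $[x_1,x_3]$ has expected residual
$$\tfrac12u_2^2+\tfrac12u_3^2+\sum_{i\ge4}u_i^2\le\tfrac34D(f),$$
so its worst-case error is at most $\frac34\delta$. We do not determine the randomized minimum here.

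## Appendix A Proofs for Sections 3 and 4

Throughout, $h$ is the unit function chosen in the proof of Theorem 2.1.

### A.1 Proof of Theorem 3.1

If $R\le D$, the encoder is optimal by (2) and Theorem 2.1.

Conversely, let $\Phi$ be optimal, and take $f=\sqrt\delta\,h+t\mu_1$ as before. Here $t>0$ because $\delta<1$. Since $h\perp V$,
$$\delta\ge R(f)=\delta+2t\sqrt\delta\,\langle h,\mu_1\rangle+t^2R(\mu_1).$$
The last two terms are non-negative, so $\mu_1\in V$.

Adding a multiple of $\mu_1$ therefore changes neither $D$ nor $R$, and it can move any point of the unit ball to the unit sphere. So by (2), the conditions $\|v\|\le1$ and $D(v)\le\delta$ imply $R(v)\le\delta$. By homogeneity,
$$R(v)\le\max\{D(v),\ \delta\|v\|^2\}\qquad\text{for all }v\in H .$$
Since $R(h)=1>\delta$, we have $R(v)>\delta\|v\|^2$ for all $v$ near $h$. The quadratic form $G=D-R$ is thus non-negative near $h$, while $G(h)=D(h)-1\le0$. For any $v\in H$ and small $\eta>0$,
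$$0\le G(h+\eta v)+G(h-\eta v)=2G(h)+2\eta^2G(v)\le2\eta^2G(v).$$
Hence $R(v)\le D(v)$. ∎

### A.2 Proof of Corollary 3.3

Let $\Phi$ be optimal, so that $R\le D$ by Theorem 3.1.

Under condition 1, $R(\mu_i)\le\gamma_i=0$ for $i\le d$. Under condition 2, every $v=\sum_iu_i\mu_i$ orthogonal to $V$ satisfies
$$\|v\|^2=R(v)\le D(v)=\|v\|^2-\sum_{i\le d}(1-\gamma_i)u_i^2 .$$
Since $\gamma_i<1$ for $i\le d$, this forces $u_1=\dots=u_d=0$. In both cases $V$ contains $\mu_1,\dots,\mu_d$, and it equals their span because $\dim V\le d$.

Now suppose neither condition holds, so in particular $\gamma_d>0$. If $s_d=s_{d+1}$, the encoder $[\mu_1,\dots,\mu_{d-1},0]$ has $R(f)=\sum_{i\ge d}u_i^2\le D(f)$. It is optimal and does not learn the contexture.

Otherwise, $\gamma_j>1$ for some $j>d+1$. Choose $c\ne0$ so small that $c^2/\gamma_d+1/\gamma_j\le1$, and take $\Phi=[\mu_1,\dots,\mu_{d-1},\mu_d+c\mu_j]$. By Cauchy–Schwarz,
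$$R(f)=\frac{(cu_d-u_j)^2}{1+c^2}+\sum_{i>d,\ i\ne j}u_i^2\ \le\ \gamma_du_d^2+\gamma_ju_j^2+\sum_{i>d,\ i\ne j}u_i^2\ \le\ D(f).$$
So $\Phi$ is optimal. Since $s_j<s_d$, every span of top-$d$ singular functions is orthogonal to $\mu_j$. This $V$ is not, so $\Phi$ does not learn the contexture. ∎

### A.3 Proof of Theorem 4.1

We need a unit $f\in H$ with $D(f)=\delta$ and the stated bound on $R(f)$. If $\delta=0$, take $f=\mu_1$. Otherwise put $a=D(h)\in[0,1]$.

*Case $a\ge\delta$.* Choose $t\ge0$ so that $f=\sqrt{\delta/a}\,h+t\mu_1$ has norm one. Then $D(f)=\delta$ and $R(f)\ge\langle f,h\rangle^2\ge\delta/a\ge\delta$.

*Case $a<\delta$ and $N>2d$.* Choose a unit $h'\perp V$ in $\operatorname{span}\{\mu_{d+1},\dots,\mu_{2d+1}\}$. Then $D(h)<\delta\le1\le D(h')$, so $h$ and $h'$ span a plane orthogonal to $V$. By the intermediate value theorem, the unit circle of this plane contains an $f$ with $D(f)=\delta$. It has $R(f)=1$.

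*Case $a<\delta$ and $N\le2d$.* Choose the sign of $h$ afresh so that $\langle h,\mu_{d+1}\rangle\ge0$. Put $b=(1-\delta)/(1-a)$, so that $1-\delta\le b<1$. Choose $t\ge0$ so that $f=\sqrt b\,h+t\mu_{d+1}$ has norm one. The form $\|f\|^2-D(f)=\sum_i(1-\gamma_i)u_i^2$ does not involve $u_{d+1}$, and therefore
$$1-D(f)=b(1-a)=1-\delta .$$
Thus $D(f)=\delta$ and $R(f)\ge\langle f,h\rangle^2\ge b\ge1-\delta$. ∎
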